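\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}

\title{The Coded Caching Scheme of Suthan, Chugh and Krishnan: A Short Proof of Share Secrecy and a Counterexample to Perfect Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suthan, Chugh and Krishnan proposed to lower the average rate of secretive coded caching by dropping some keys and omitting the transmissions that then become redundant. Their secrecy argument is that no user can decode an uncached share of a file it has not requested. We give a short, self-contained proof of their main theorem with secrecy understood in this sense, for all parameters of the scheme. We show further that each such share, taken alone, is independent of everything the user sees. One parity observation replaces their analysis of chains of cancelling transmissions. Their theorem is worded, however, in terms of perfect secrecy of the files, and we show that in this form it is false whenever there are at least two files. For some parameters, no perfectly secretive scheme with zero-error decoding attains the stated memory and average rate.
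\end{abstract}

\section{Introduction}
\label{sec1}
In coded caching, a server with $N$ files fills the caches of $K$ users before their demands are known, and later meets all the demands with one broadcast. Maddah-Ali and Niesen \cite{MaN} showed that a suitable placement lets each transmitted sum serve $t+1$ users at once, where $t$ grows with the cache size. Yu, Maddah-Ali and Avestimehr \cite{YMA} found that repeated demands can make these sums linearly dependent, so that some need not be sent.

Ravindrakumar, Panda, Karamchandani and Prabhakaran \cite{RPKP} added the requirement that a user learn nothing about the files it did not request. Their scheme encodes each file into secret shares and masks each sum with its own key. The keys destroy the dependencies used in \cite{YMA}. Suthan, Chugh and Krishnan \cite{SCK} therefore determined which shares leak when the keys are dropped, and kept keys only on one class of sums, which includes all those containing such shares. Their main theorem \cite[Theorem 2]{SCK} says that the resulting scheme, $SCC_{common}$, is secretive, and gives its average rate. Later papers quote this result \cite{MeR,FLK1,FLK3}. We know of no proof other than the original one.

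Two notions of secrecy appear in \cite{SCK}. The word \emph{secretive} is defined there by zero mutual information with the unrequested files. The proof, on the other hand, is concerned only with whether an individual share can be decoded. In this work we settle the theorem under both readings.
\begin{itemize}
\item We prove correct decoding, the rate formula and the secrecy of individual shares, for all $N$, $K$ and $1\le t\le K-2$ (Theorem \ref{main}). We obtain statistical independence of each share, which is stronger than its not being decodable.
\item We do not prove the theorem as literally worded, because it is false. For all $N\ge2$ and $1\le t\le K-2$, the scheme leaks at least one share's worth of information for some demand (Theorem \ref{false}). For fixed $N\ge 2$ and $t\ge5$ and large $K$, no perfectly secretive zero-error scheme with the same memory achieves its average rate (Theorem \ref{converse}). We have not seen this gap noted before.
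\end{itemize}

The long part of the proof in \cite{SCK} considers an arbitrary combination of transmissions that might expose a share. In three stages, it follows a chain of forced cancellations and argues that the chain cannot end. We instead write down a change to the shares that the user cannot detect (Lemma \ref{flip}). This also gives the leakage characterization \cite[Theorem 1]{SCK} in a few lines.

Several ingredients are borrowed. The decoding identity in Lemma \ref{redundant}, with its proof by pairing, is due to \cite{YMA}. Proving secrecy by exhibiting a null vector of a linear code is standard, as is the distinction between individual and joint secrecy; see \cite{DSC} for such criteria in index coding. The lower bound in Theorem \ref{converse} adapts a method of Fang, Liu and Kang \cite{FLK2,FLK3}. We prove everything that we use from these works.

Section \ref{sec2} sets up the model and explains the idea of the proof. Section \ref{sec3} treats the scheme without keys, and Section \ref{sec4} proves the main theorem. Section \ref{sec5}, which that proof does not need, deals with perfect secrecy.

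\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and call a subset of $[K]$ with $r$ elements an $r$-set. Braces around single elements are dropped, as in $B\cup x$ and $B\setminus x$. Bit strings are added modulo $2$, and $\binom{n}{m}=0$ for $m>n$.

\section{Secretive Coded Caching}
\label{sec2}
The files $W_1,\dots,W_N$ are independent uniform strings of $F$ bits. User $k$ has a cache $Z_k$ of $MF$ bits and requests $W_{d_k}$. Given the publicly known demand vector $\bd=(d_1,\dots,d_K)$, the server broadcasts a message $X_{\bd}$ of $R_{\bd}F$ bits. The server may use private randomness in both phases. The average rate is $\mathbb{E}_{\bd}(R_{\bd})$, with $\bd$ uniform on $[N]^K$.

Let $E_k$ be the set of users requesting $W_{d_k}$, and let $N_e(\bd)$ be the number of distinct files requested. For each requested file, choose one of the users requesting it as its \emph{leader}, and let $U$ be the set of leaders. The \emph{profile} of a set of users lists the multiplicities of their demands in nonincreasing order. Thus a set has profile $(t,1)$ when $t$ of its members request one file and the remaining member requests another.

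\begin{definition}[Perfect secrecy]
\label{perfect}
Put
\[
L_{\bd,k}=I(\boldsymbol{W}_{[N]\setminus d_k};X_{\bd},Z_k),\qquad L=\max_{\bd,k}L_{\bd,k},
\]
where $\boldsymbol{W}_{[N]\setminus d_k}$ is the tuple of files other than $W_{d_k}$. A scheme is \emph{perfectly secretive} if every user recovers its file without error and $L=0$.
\end{definition}

The schemes of \cite{RPKP} and \cite{SCK} have the same placement. Fix $1\le t\le K-2$ and put
\[
z=\binom{K-1}{t-1},\qquad h=\binom{K-1}{t},\qquad F_s=\frac Fh .
\]
Each file $W_n$ is encoded, with its own independent randomness, into $z+h=\binom Kt$ \emph{shares} $S_n^B$ of $F_s$ bits, indexed by the $t$-sets $B$. Any $z$ of the shares are jointly independent of $W_n$, and all of them together determine $W_n$. Any encoding with these properties may be used. There is also an independent uniform \emph{key} $T_A$ of $F_s$ bits for each $(t+1)$-set $A$. User $k$ stores the shares and keys whose index sets contain $k$, so that $M=1+\frac{Nt}{K-t}$.

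For each $(t+1)$-set $A$, let
\[
Y_A=\sum_{a\in A}S_{d_a}^{A\setminus a}.
\]
The scheme $SCC_{keys}$ of \cite{RPKP} sends all the $T_A+Y_A$, and the scheme $SCC_{keyless}$ sends all the $Y_A$. If $k\notin B$, then user $k$ has cached every summand of $Y_{B\cup k}$ except $S_{d_k}^B$. Hence \emph{a user $k$ who knows $Y_A$ for all $A\ni k$ knows all the shares of $W_{d_k}$.}

We need one standard fact about secret sharing.

\begin{lemma}
\label{uniform}
The shares and keys are mutually independent and uniform. Any $z$ shares of $W_n$, together with $W_n$, determine its other shares.
\end{lemma}
\begin{IEEEproof}
Let $G$ consist of any $z$ shares of $W_n$, and $Q$ of the other $h$. Then
\[
hF_s=F=I(W_n;Q\mid G)=H(Q\mid G)-H(Q\mid G,W_n).
\]
Since $Q$ has only $hF_s$ bits, it is uniform given $G$, and $H(Q\mid G,W_n)=0$. Any share can be put in $Q$, so each share of $W_n$ is uniform given all the others. The encodings of different files and the keys are independent by construction.
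\end{IEEEproof}

\subsection{Intuition behind the proof}
Both decoding and secrecy come from terms that cancel in pairs. For secrecy, we find a set of shares of which every sum contains none or two. Adding the same string to all of them changes no sum, so a user who has cached none of them cannot tell that they were changed.

For decoding, we use a set of sums in which every share occurs twice or not at all. Any one of these sums can then be computed from the rest. This is the following form of \cite[Lemma 1]{YMA}.

\begin{lemma}
\label{redundant}
Let $A$ be a $(t+1)$-set containing no leader. Let $\mathcal F$ be the family of subsets of $A\cup U$ that request each file exactly as often as $A$ does. Then $\sum_{A'\in\mathcal F}Y_{A'}=0$.
\end{lemma}
\begin{IEEEproof}
Suppose that $S_n^B$ occurs in the sum, and that $r$ members of $A$ request $W_n$. Then $r-1$ members of $B$ and $r+1$ members of $A\cup U$ request $W_n$. So exactly two users $x\in(A\cup U)\setminus B$ have $d_x=n$. The share occurs once for each of the two sets $B\cup x\in\mathcal F$, and nowhere else.
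\end{IEEEproof}

\section{Leakage of Shares in the $SCC_{keyless}$ Scheme}
\label{sec3}

\begin{definition}[Leaked and hidden shares]
A share $S_n^B$ is \emph{foreign} to user $k$ if $n\ne d_k$ and $k\notin B$. A foreign share is \emph{leaked} to $k$ if it is a function of $(X_{\bd},Z_k)$. It is \emph{hidden} from $k$ if it is independent of $(X_{\bd},Z_k)$.
\end{definition}

Leakage in this sense is the notion of \cite[Definition 2]{SCK}. Since shares are uniform, a hidden share is not leaked. The next lemma is the main step of the paper.

\begin{lemma}
\label{flip}
Let $S_n^B$ be foreign to $k$, and suppose $B\not\subseteq E_k$. Then $S_n^B$ is independent of the tuple formed by $Z_k$, all the keys and all the sums $Y_A$.
\end{lemma}
\begin{IEEEproof}
Choose $y\in B\setminus E_k$, and put $m=d_y$ and $C=B\setminus y$. We allow $m=n$. Consider the set of shares
\[
P=\bigl\{S_i^{C\cup x}:\ x\notin C,\ \{i,d_x\}=\{m,n\}\bigr\}.
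\]
It contains $S_n^B$. No member of $P$ is cached by $k$, since $k\notin C$ and $d_k\notin\{m,n\}$.

The summand $S_{d_a}^{A\setminus a}$ of $Y_A$ lies in $P$ exactly when $A=C\cup\{a,x\}$ for some $x$ with $\{d_a,d_x\}=\{m,n\}$. This condition is symmetric in $a$ and $x$. So every $Y_A$ has zero or two summands in $P$.

Now add a fixed string $v$ to every member of $P$. By Lemma \ref{uniform}, this preserves the joint distribution of the shares and keys. It leaves the tuple in the statement unchanged, and it replaces $S_n^B$ by $S_n^B+v$. As $v$ is arbitrary, $S_n^B$ is uniform given that tuple.
\end{IEEEproof}

\begin{example}
Let $K=5$, $t=2$ and $\bd=(1,2,2,3,4)$, and write index sets as strings of digits. For user $1$ and the share $S_3^{25}$, the choice $y=2$ gives $P=\{S_3^{25},S_3^{35},S_2^{45}\}$. These shares occur only in
\[
Y_{245}=S_2^{45}+S_3^{25}+S_4^{24},\quad Y_{345}=S_2^{45}+S_3^{35}+S_4^{34},
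\]
and adding $v$ to all three changes neither sum.
\end{example}

The characterization in \cite[Theorem 1]{SCK} follows at once. Its conditions C1 and C4 amount to the conditions below, and they imply its conditions C2 and C3.

\begin{theorem}
\label{keyless}
In $SCC_{keyless}$, a share $S_n^B$ foreign to $k$ is leaked to $k$ if $B\subseteq E_k$ and some user requests $W_n$. Otherwise it is hidden from $k$.
\end{theorem}
\begin{IEEEproof}
If $B\subseteq E_k$ and $d_x=n$, then $Y_{B\cup x}$ is the sum of $S_n^B$ and shares of $W_{d_k}$, and user $k$ knows the latter. If $B\not\subseteq E_k$, apply Lemma \ref{flip}. If nobody requests $W_n$, the share occurs in neither $X_{\bd}$ nor $Z_k$, and Lemma \ref{uniform} applies.
\end{IEEEproof}

\section{Decoding, Share Secrecy and Rate of the $SCC_{common}$ Scheme}
\label{sec4}
The scheme $SCC_{common}$ of \cite{SCK} treats each $(t+1)$-set $A$ as follows.
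\begin{itemize}
\item If $A$ has profile $(t,1)$, it sends $T_A+Y_A$.
\item If $A$ has another profile and contains a leader, it sends $Y_A$.
\item Otherwise it sends nothing.
\end{itemize}

Let $\Delta_t$ be the number of $(t+1)$-sets that have profile $(t,1)$ and contain no leader. Group the non-leaders by demand into classes of sizes $c_1,\dots,c_b$. Such a set consists of $t$ users from one class and one user from another, so
\[
\Delta_t=
\begin{cases}
\sum_{i}\binom{c_i}{t}\bigl(K-N_e(\bd)-c_i\bigr), & t\ge2,\\[2pt]
\sum_{i<j}c_ic_j, & t=1.
\end{cases}
\]

\begin{theorem}
\label{main}
Let $1\le t\le K-2$. In $SCC_{common}$, for every demand vector and every choice of leaders, each user recovers its file, and each share foreign to a user is hidden from that user. The average rate is
\[
R_{avg}^{common}=\mathbb{E}_{\bd}\left(\frac{\Bigl(\binom{K}{t+1}-\binom{K-N_e(\bd)}{t+1}+\Delta_t\Bigr)F_s}{F}\right).
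\]
\end{theorem}
\begin{IEEEproof}
\textit{Decoding:} User $k$ needs $Y_A$ for each $A\ni k$. It holds $T_A$, so only the omitted sets $A$ require an argument. For such a set, Lemma \ref{redundant} expresses $Y_A$ as the sum of the $Y_{A'}$ with $A'\in\mathcal F$ and $A'\ne A$. Each of these sets contains a leader and has the same profile as $A$, so $Y_{A'}$ is sent without a key.

\textit{Secrecy:} Let $S_n^B$ be foreign to $k$. If $B\not\subseteq E_k$, it is hidden by Lemma \ref{flip}, since $X_{\bd}$ is a function of the keys and the sums. If $B\subseteq E_k$, the share occurs only in the sums $Y_{B\cup x}$ with $d_x=n$. Each such set $B\cup x$ has profile $(t,1)$ and excludes $k$, so its sum is masked by a key that $k$ does not hold. Adding any string $v$ to $S_n^B$ and to these keys leaves $(X_{\bd},Z_k)$ unchanged. As before, $S_n^B$ is uniform given $(X_{\bd},Z_k)$.

\textit{Rate:} Of the $\binom K{t+1}$ sets, exactly $\binom{K-N_e(\bd)}{t+1}-\Delta_t$ are omitted. Each of the others costs $F_s$ bits.
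\end{IEEEproof}

\section{The Failure of Perfect Secrecy}
\label{sec5}
The proof in \cite{SCK} passes from the absence of leaked shares to $L=0$. This step fails because a user can learn a sum of shares without learning any summand.

\begin{example}
Let $N=2$, $K=3$, $t=1$ and $F=2$. Encode $W_1=(w,w')$, using a uniform bit $r$, as
\[
S_1^1=r,\qquad S_1^2=r+w,\qquad S_1^3=r+w',
\]
and encode $W_2$ likewise. For $\bd=(1,1,2)$, the set $\{1,2\}$ has profile $(2)$ and contains a leader. So the server sends $Y_{12}=S_1^2+S_1^1=w$. User $3$ reads half of $W_1$, although each of $S_1^1$ and $S_1^2$ is hidden from it.
\end{example}

The next theorem says exactly when a user learns something, whichever secret sharing scheme is used.

\begin{theorem}
\label{false}
Consider $SCC_{common}$ with $1\le t\le K-2$, and fix $\bd$, the leaders and a user $k$. If some $Y_A$ with $k\notin A$ and $A\not\subseteq E_k$ is sent without a key, then $L_{\bd,k}\ge F_s$. Otherwise $L_{\bd,k}=0$. In particular, $L\ge F_s$ whenever $N\ge2$.
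\end{theorem}
\begin{IEEEproof}
Write $\boldsymbol W'=\boldsymbol W_{[N]\setminus d_k}$. Given such an $A$, user $k$ removes the shares of its own file from $Y_A$ and obtains
\[
V=\sum_{a\in A\setminus E_k}S_{d_a}^{A\setminus a}.
\]
This is a nonempty sum of distinct foreign shares. By Lemma \ref{uniform}, $H(V\mid Z_k)=F_s$ and $H(V\mid Z_k,\boldsymbol W')=0$. Hence $L_{\bd,k}\ge I(\boldsymbol W';V\mid Z_k)=F_s$.

Suppose there is no such $A$. Let $G$ consist of $Z_k$ and all the shares of $W_{d_k}$. It contains only $z$ shares of each other file, so it is independent of $\boldsymbol W'$. The transmissions without keys, and those indexed by sets containing $k$, are functions of $G$. Each remaining transmission is masked by its own key, which is not in $G$. These transmissions are therefore jointly independent of $(G,\boldsymbol W')$, and $L_{\bd,k}=0$.

For the last claim, take $\bd=(2,1,\dots,1)$ and $k=1$. Any $(t+1)$-set $A\subseteq[K]\setminus1$ containing the leader for $W_1$ has the required properties.
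\end{IEEEproof}

One might hope to reach the same average rate with a different, perfectly secretive scheme. In general this is impossible.

\begin{theorem}
\label{converse}
Let $N\ge2$, $1\le t\le K-2$ and $M=1+\frac{Nt}{K-t}$. Every perfectly secretive scheme, with any placement and delivery, has average rate at least
\begin{equation}
\label{lower}
\frac{1-N^{1-K}}{2}\left(\frac{K-t}{Nt}-1\right).
\end{equation}
For fixed $N\ge2$ and $t\ge5$, this exceeds $R_{avg}^{common}$ for all sufficiently large $K$.
\end{theorem}
\begin{IEEEproof}
Measure entropy in units of $F$ bits. Put $\delta=M-1$ and $Z_{[j]}=(Z_1,\dots,Z_j)$.

Let $\be$ be a nonconstant demand vector, and let $i$ be a user. Some user does not request $W_{e_i}$, so $X_{\be}$ is independent of $W_{e_i}$. Since user $i$ decodes this file,
\[
H(Z_i\mid X_{\be},W_{e_i})=H(Z_i\mid X_{\be})-1\le\delta .
\]
Any user $j$ with the same demand also decodes it, and so
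\begin{equation}
\label{residual}
H(Z_i\mid X_{\be},Z_j)\le\delta\qquad\text{whenever } e_i=e_j .
\end{equation}

Fix a nonconstant $\bd$ and let $s=\lceil1/\delta\rceil$. Since $s\le\lceil K/N\rceil$, some $s$ users have the same demand in $\bd$. Number them $1,\dots,s$. By (\ref{residual}),
\begin{equation}
\label{joint}
H(Z_{[s]}\mid Z_1)\le R_{\bd}+(s-1)\delta .
\end{equation}
For $2\le j\le s$, let $\be$ be the demand in which user $j$ requests $W_2$ and all other users request $W_1$. Secrecy at user $1$, decoding at user $j$ and (\ref{residual}) give, in turn,
\begin{align*}
1=H(W_2\mid X_{\be},Z_1)&\le H(Z_{[j]}\mid X_{\be},Z_1)\\
&\le(j-2)\delta+H(Z_j\mid Z_{[j-1]}).
\end{align*}
Summing over $j$ and using (\ref{joint}), we get
\[
R_{\bd}\ge(s-1)\left(1-\frac{s\delta}{2}\right)\ge\frac12\left(\frac1\delta-1\right).
\]
The last inequality holds because the middle expression is concave in $s$ and equals the right side at $s=1/\delta$ and at $s=1/\delta+1$. A uniform demand vector is nonconstant with probability $1-N^{1-K}$, which proves (\ref{lower}).

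Now consider $SCC_{common}$ with $t\ge2$. At most $Nh$ of the $(t+1)$-sets contain a leader. Each of the $\binom K{t+1}=\frac{Kh}{t+1}$ sets has profile $(t,1)$ with probability $(t+1)(N-1)/N^t$. Since $F_s/F=1/h$,
\begin{equation}
\label{upper}
R_{avg}^{common}\le N+\frac{K(N-1)}{N^t}.
\end{equation}
After division by $K$, the bounds (\ref{lower}) and (\ref{upper}) tend to $\frac1{2Nt}$ and $\frac{N-1}{N^t}$ as $K\to\infty$. For $t\ge5$ the first limit is larger, since $N^2\ge4(N-1)$ gives
\[
N^{t-1}\ge2^{t-1}(N-1)>2t(N-1).
\]
This proves the second claim.
\end{IEEEproof}

\begin{remark}
The method of adding caches one after another, under demands that test the secrecy of one fixed user, is that of \cite[Theorem 2]{FLK2}. Inequality (\ref{residual}) is essentially in \cite[Lemma 2]{FLK2} and in the proof of \cite[Lemma 15]{FLK3}. The theorem in \cite{FLK2} bounds the worst-case rate and assumes that every broadcast is independent of the files. We needed a version for each nonconstant demand under Definition \ref{perfect} alone.
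\end{remark}

\begin{example}
Let $N=2$, $K=200$ and $t=10$, so that $M=21/19$. By Theorem \ref{main} and (\ref{upper}), $SCC_{common}$ hides every foreign share at an average rate below $2.2$. By (\ref{lower}), every perfectly secretive scheme with this memory has average rate above $4.2$.
\end{example}

\end{document}
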